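\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nm}[1]{\lVert #1 \rVert}

\title{Which clocks tolerate biased errors? Sharp limits for asynchronous
gradient iterations on Polyak--{\L}ojasiewicz objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous gradient iterations let each agent of a multi-agent system update its
parameters on its own clock. Function approximation adds biased errors to these updates.
Ramaswamy, Bhatnagar and Quevedo gave conditions under which bounded biases do not affect
stability, one of which is a balance condition on the clocks. We determine how far this
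condition can be relaxed for smooth Polyak--{\L}ojasiewicz objectives with a unique
minimizer. Call a schedule $S$-fair if, eventually, each agent accumulates a total
step-size of at least one in every window of o.d.e.\ time of length $S$. Under standard
conditions on step-sizes, noise and delays, fairness for some $S$ implies stability.
Conversely, if every agent holds at least three parameters, then \emph{every} deterministic
schedule that is not fair admits an objective and vanishing errors for which the iterates
are unbounded. For $S$-fair schedules and errors of size $\epsilon$, the limiting distance
to the minimizer is $O(\epsilon)$ for two scalar agents, $O(\epsilon\sqrt S)$ for any other
two agents, and $O(\epsilon S)$ for three or more. Each order is attained by a fixed
objective. Finally, if the step-sizes satisfy $na(n)\to\infty$, then three scalar agents
that update equally often can converge with exact gradients and diverge with vanishing errors.
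\end{abstract}

\section{Introduction}
Large learning and control problems are often shared among agents, each of which tunes some
of the parameters of a common policy. The agents are not active at the same times. Their
gradients come from function approximators or finite differences, so the errors in these
gradients need not have mean zero.

For a well-behaved objective, neither difficulty threatens stability on its own. Without
bias, a small update decreases the objective on average, whichever agent makes it. Without
asynchrony, a bounded bias is overpowered by the gradient far from the minimizer.
\textbf{We show that the two together can destroy stability, and we identify the condition
on the clocks that prevents this.}

\subsection{Motivation, related work and contributions}
Our starting point is the paper of Ramaswamy, Bhatnagar and Quevedo \cite{RBQ} on
asynchronous stochastic approximations (SAs) with asymptotically bounded, biased errors.
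They prove stability under a list of assumptions, and apply the theory to an asynchronous
approximate policy gradient iteration (A2PG). Their assumption (S2), which goes back to
Borkar \cite{Borkar}, concerns the clocks. Part (i) requires each agent to be active a
positive fraction of the time. Part (ii) requires the ratios of the step-sizes accumulated
by different agents over a moving window to converge. They also assume, in (S5), that the
iterates stay at a bounded distance from a projected scheme.

Yu, Wan and Sutton \cite{YWS} recently proved stability from the Borkar--Meyn criterion,
without (S5), for errors of size $o(1+\nm{x_n})$ and no delays; see also Bhatnagar
\cite{Bhatnagar}. They retain both parts of (S2). For general vector fields, some such
condition is expected, since asynchrony alone can destabilize a linear iteration \cite{CM}.
That reason does not apply to exact gradients without delays. It is therefore natural to
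ask whether A2PG needs a condition on the clocks at all.

Synchronous gradient methods with bias are analyzed in \cite{RB,TD,AS}. Under the
Polyak--{\L}ojasiewicz (PL) inequality, their limiting error is proportional to the bias
\cite{AS}. Asynchronous gradient methods without bias are analyzed in \cite{TBA}, and under
the PL inequality by Yazdani and Hale \cite{YH}, with bounded gaps between updates. We know
of no earlier necessary and sufficient condition on the clocks in the presence of bias, nor
of matching bounds on the limiting error in terms of the window length.

Our results concern PL objectives with a Lipschitz gradient and a unique minimizer, under
the assumptions of Section~\ref{sec_asmp}.
\begin{enumerate}
\item If the schedule is $S$-fair, then A2PG is stable and its limiting error is at most
$C\phi(S)\epsilon$. Here $\phi(S)$ is $1$ for two scalar agents, $\sqrt S$ for any other two
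agents, and $S$ for three or more. The constant $C$ depends on the objective and the number
of agents. Neither (S2) nor (S5) is needed (Theorem~\ref{thm_upper}).
\item If every agent holds at least three parameters, then a deterministic schedule is
stable for all such objectives and all bounded errors \emph{if and only if} it is fair
(Theorem~\ref{thm_iff}).
\item The order $\phi(S)\epsilon$ is attained for every number of agents and all block sizes
(Theorem~\ref{thm_lower}).
\item Three scalar agents can diverge on a schedule for which the exact algorithm converges.
This can happen with a fixed Lipschitz approximation of any prescribed accuracy. When
$na(n)\to\infty$, it can also happen with vanishing errors and equal update frequencies
(Theorem~\ref{thm_div}).
\item For non-increasing step-sizes and at least three parameters per agent, (S2)(i) alone
guarantees stability if and only if $a(n)=O(1/n)$ (Corollary~\ref{cor_steps}).
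\end{enumerate}

\subsection{Tool set: flat paths}
An error of size $\epsilon$ can move an agent slowly along any path on which its own partial
gradient vanishes. The full gradient may be large there, but this does not matter while the
other agents are idle. Our examples are built from such paths, and draw on two classical
constructions.

The first is Whitney's function that is not constant on an arc of critical points
\cite{Whitney}. Hurley \cite{Hurley} used this phenomenon to obtain non-trivial chain
recurrence in gradient flows. We place such a function on a slice of an objective that has
only one critical point. The second is Powell's example \cite{Powell}, in which coordinate
minimization cycles along six edges of a cube. We make it homogeneous, so that the cycle is
present at every level, and use the bias to pass from one level to the next. For exact block
minimization, the difference between two and three blocks is known from Grippo and
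Sciandrone \cite{GS}.

\subsection{Gradient iterations for multi-agent settings}
There are $d\ge2$ agents, and agent $i$ holds the block $x(i)\in\R^{m_i}$ of the parameter
vector $x$. It is \emph{scalar} if $m_i=1$. In the notation of \cite{RBQ}, a block is a group
of coordinates that are always active together. The A2PG recursion for an objective $F$ is
\begin{equation}\label{a2pg}
x_{n+1}(i)=x_n(i)-a(\nu(n,i))\,I(i\in Y_n)
\left[\nabla_iF(x^i_n)+\epsilon_n(i)+M_{n+1}(i)\right].
\end{equation}
Its terms are as follows.\\
(i) $Y_n\ne\emptyset$ is the set of active agents, and $\nu(n,i):=\#\{k<n: i\in Y_k\}$.\\
(ii) $x^i_n:=(x_{n-\tau_{1i}(n)}(1),\ldots,x_{n-\tau_{di}(n)}(d))$ is the vector known to
agent $i$, where $0\le\tau_{ji}(n)\le n$ are the delays.\\
(iii) $\nabla_i$ is the gradient with respect to block $i$.\\
(iv) $\epsilon_n$ is the approximation error and $M_{n+1}$ is the noise.

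\subsection{Organization}
\begin{itemize}
\item Sections~\ref{sec_def} and \ref{sec_asmp} contain the definitions and assumptions.
\item Section~\ref{sec_upper} proves the upper bounds.
\item Section~\ref{sec_nec} shows that fairness is necessary.
\item Section~\ref{sec_tight} gives the matching lower bounds and the divergent examples.
\item Section~\ref{sec_verify} compares fairness with (S2), and Section~\ref{sec_concl}
concludes.
\end{itemize}

\section{Definitions and Notations}\label{sec_def}
\subsection{Related to objectives}
All norms are Euclidean. We write $f\asymp g$ if $f/g$ lies between two positive constants.
\begin{itemize}
\item[] \textbf{[The class $\cP$]} For $\mu,L>0$, the class $\cP(\mu,L)$ consists of the
differentiable functions $F$ with $L$-Lipschitz gradient such that
\[
F(0)=0,\qquad F(x)\ge\tfrac\mu2\nm{x}^2,\qquad \nm{\nabla F(x)}\ge\mu\nm{x}.
\]
The union of these classes is $\cP$. Up to translation and an additive constant, $\cP$ is the
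class of PL functions with a Lipschitz gradient and a unique minimizer \cite{KNS}.
\item[] \textbf{[Amplification factor]}
\[
\phi(S):=\begin{cases}
1&\text{if } d=2,\ m_1=m_2=1,\\
\sqrt S&\text{if } d=2,\ m_1+m_2\ge3,\\
S&\text{if } d\ge3.
\end{cases}
\]
\end{itemize}

\subsection{Related to clocks}
The step-sizes are regarded as given, and $\{Y_n\}_{n\ge0}$ is called the \emph{schedule}.
\begin{itemize}
\item[] \textbf{[O.d.e.\ time]} Put $\gamma_n(i):=a(\nu(n,i))I(i\in Y_n)$,
$\overline a(n):=\max_i\gamma_n(i)$ and $t(n):=\sum_{k<n}\overline a(k)$. For
$t\in[t(n),t(n+1))$, put $\lambda_i(t):=\gamma_n(i)/\overline a(n)$. Thus
$0\le\lambda_i\le1$ and $\max_i\lambda_i=1$.
\item[] \textbf{[Local time]} The local time of agent $i$ is
$\ell_i(t):=\int_0^t\lambda_i(s)\,ds$. Note that $\ell_i(t(n))=\sum_{k<\nu(n,i)}a(k)$. The
\emph{gain} of agent $i$ on an interval is the increment of $\ell_i$ on it.
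\item[] \textbf{[Fair schedule]} For $S\ge1$, the schedule is \emph{$S$-fair} if, for all
sufficiently large $t$,
\begin{equation}\label{fair}
\ell_i(t+S)-\ell_i(t)\ge1\quad\text{for every } i.
\end{equation}
It is \emph{fair} if it is $S$-fair for some $S$.
\item[] \textbf{[Path]} A \emph{path with error $e$} is a locally Lipschitz function
$z=(z_1,\ldots,z_d)$ such that, for every $i$ and almost every $t$,
\begin{equation}\label{path}
\dot z_i(t)=-\lambda_i(t)\left[\nabla_iF(z(t))+e_i(t)\right].
\end{equation}
\end{itemize}

\section{Assumptions}\label{sec_asmp}
The variables $x_n,Y_n,\tau_{ji}(n),\epsilon_n,M_n$ are adapted to a filtration
$\{\mathcal F_n\}$. \emph{Stable} means that $\sup_n\nm{x_n}<\infty$ a.s.
\begin{itemize}
\item[\textbf{(B1)}] \textit{$F\in\cP(\mu,L)$.}
\item[\textbf{(B2)}] \textit{$\limsup_n\nm{\epsilon_n}\le\epsilon$ a.s., for a constant
$\epsilon\ge0$.}
\item[\textbf{(B3)}] \textit{$0<a(n)\le1$, $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.
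Every agent is active infinitely often.}
\item[\textbf{(B4)}] \textit{$E[M_{n+1}\mid\mathcal F_n]=0$ and
$E[\nm{M_{n+1}}^2\mid\mathcal F_n]\le K(1+\max_{k\le n}\nm{x_k}^2)$, for a constant $K$.}
\item[\textbf{(B5)}] \textit{$t(n)-t(n-\tau_{ji}(n))\to0$ a.s., for all $i,j$.}
\end{itemize}
Assumption (B3) is in force throughout. It implies $\sum_n\overline a(n)^2<\infty$ and
$\ell_i(t)\to\infty$.

Assumption (B5) holds for bounded delays. It also holds under (A2), (A3) and (S2)(i) of
\cite{RBQ}. Indeed, for some $\eta>0$ these give $\overline a(n)=o(n^{-\eta})$ and, using the
Borel--Cantelli lemma, $\tau_{ji}(n)\le\min\{n^\eta,n/2\}$ eventually.

Our examples need neither delays nor noise, but most of them tolerate noise. They are stated
in the following setting.
\begin{itemize}
\item[\textbf{(E)}] \textit{The schedule is deterministic and there are no delays. The noise
is any martingale difference sequence with $E[\nm{M_{n+1}}^2\mid\mathcal F_n]\le K$, possibly
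zero.}
\end{itemize}

\subsection*{Overview of the analysis}
Both directions are proved for paths. Lemma~\ref{lem_reduce} turns a run of \eqref{a2pg} into
a path, and Lemma~\ref{lem_band} shows that a path cannot climb or linger at a high level of
$F$. Conversely, Lemma~\ref{lem_transfer} turns a path into a run of \eqref{a2pg}. Each lower
bound then amounts to exhibiting a path with a small error.

\section{Stability and convergence analysis}\label{sec_upper}
\subsection{Removing the noise and the delays}
Following Tsitsiklis \cite{Tsitsiklis}, we filter the noise by setting
\begin{equation}\label{filter}
w_0:=0,\qquad w_{n+1}(i):=(1-\gamma_n(i))w_n(i)+\gamma_n(i)M_{n+1}(i).
\end{equation}
Then $y_n:=x_n+w_n$ satisfies
\begin{equation}\label{denoised}
y_{n+1}(i)=y_n(i)-\gamma_n(i)\left[\nabla_iF(x_n^i)+\epsilon_n(i)+w_n(i)\right].
\end{equation}

\begin{lemma}\label{lem_reduce}
Assume (B1)--(B5). Almost surely there is a path $z$ on $[0,\infty)$ with error $e$ such that
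\[
\nm{e(t)}\le\epsilon+o(\varrho(t)),\qquad \nm{x_n-z(t(n))}=o(\varrho(t(n))),
\]
where $\varrho(t):=1+\max_{s\le t}\nm{z(s)}$.
\end{lemma}
\begin{proof}
Put $\rho_n:=1+\max_{k\le n}\nm{x_k}$ and fix $i$. By (B3) and (B4), the martingale
$\zeta_n:=\sum_{k<n}\gamma_k(i)M_{k+1}(i)/\rho_k$ is bounded in $L^2$, so it converges a.s.
For $n>N$, unrolling \eqref{filter} gives
\[
w_n(i)=w_N(i)\prod_{N\le l<n}(1-\gamma_l(i))+\sum_{k=N}^{n-1}\pi_k(\zeta_{k+1}-\zeta_k),
\]
where $\pi_k:=\rho_k\prod_{k<l<n}(1-\gamma_l(i))$. The first term tends to zero as
$n\to\infty$. The weights $\pi_k$ are non-negative, non-decreasing in $k$, and at most
$\rho_n$. By summation by parts, the second term has norm at most
$\rho_n\sup_{k,l\ge N}\nm{\zeta_l-\zeta_k}$. Since $N$ is arbitrary, $\nm{w_n}=o(\rho_n)$.

Let $z$ interpolate the values $z(t(n)):=y_n$ linearly. Constants in the rest of this proof
may depend on the sample path. We have $\nm{x_k}\le\nm{y_k}+\rho_k/2+O(1)$, so
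$\rho_n=O(\varrho(t(n)))$. By \eqref{denoised}, $z$ is a path whose error on $[t(n),t(n+1))$
is
\[
e_i(t)=\epsilon_n(i)+w_n(i)+\nabla_iF(x_n^i)-\nabla_iF(z(t)),
\]
and whose speed on $[0,t(n+1)]$ is $O(\rho_n)$. Let $k=n-\tau_{ji}(n)$. By (B5), $k\to\infty$
and
\[
\nm{x_k(j)-z_j(t)}\le\nm{w_k}+O(\rho_n)\,(t(n+1)-t(k))=o(\rho_n).
\]
Since $\nabla F$ is Lipschitz, $\nm{e(t)}\le\epsilon+o(\rho_n)$.
\end{proof}

\subsection{Descent inside a band of levels}
\begin{lemma}\label{lem_band}
There is $c_0=c_0(\mu,L,d)>0$ with the following property. Let $F\in\cP(\mu,L)$ and $h>0$.
Let $z$ be a path on a closed interval $J$, on which
\[
h\le F(z)\le8h,\qquad \nm{e}\le\eta:=c_0\sqrt h/\phi(S).
\]
Suppose that \eqref{fair} holds for all $t\in J$, or that $d=2$ and both agents are scalar.
Then $J$ is bounded, and $F(z(t'))-F(z(t))<h$ for all $t\le t'$ in $J$.
\end{lemma}
\begin{proof}
Replacing $F$ by $F(\sqrt h\,\cdot)/h$, and dividing $z$ and $e$ by $\sqrt h$, we may assume
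$h=1$. We take $c_0\le1$. Put $g(t):=\nabla F(z(t))$, $R:=4/\sqrt\mu$ and
$\beta:=\frac\mu3\sqrt{2/L}$. On $J$ we have
\[
\nm{z}\le R,\qquad\nm{g}\ge3\beta,\qquad\nm{\dot z}\le LR+1.
\]
By \eqref{path} and Young's inequality,
\begin{equation}\label{energy}
\frac{d}{dt}F(z)\le-\frac12\sum_i\lambda_i\nm{g_i}^2+\frac12\eta^2.
\end{equation}
For a window $W=[t,t+S]\subseteq J$, put $D:=\int_W\sum_i\lambda_i\nm{g_i}^2$. In the first
two cases below we prove
\begin{equation}\label{dissip}
D\ge cS/\phi(S)^2,\qquad c=c(\mu,L,d)>0.
\end{equation}
This suffices. We have $\eta^2S=c_0^2S/\phi(S)^2$, so for $c_0^2<c$ inequality
\eqref{energy} shows that $F(z)$ falls by a fixed positive amount on every window. On a
shorter interval it rises by at most $\eta^2S/2\le1/2$.

\smallskip\noindent\textit{Case 1: $d\ge3$.}
Since $\lambda_i^2\le\lambda_i$, the Cauchy--Schwarz inequality bounds the diameter of $z(W)$
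by $\sqrt{SD}+\eta S$. By \eqref{fair}, each $\nm{g_i}$ is at most $\sqrt D$ somewhere in $W$.
Hence
\[
3\beta\le\nm{g(t)}\le\sqrt d\left(\sqrt D+L\sqrt{SD}+Lc_0\right).
\]
For $c_0\le\beta/(L\sqrt d)$, this gives $D\ge c/S$.

\smallskip\noindent\textit{Case 2: $d=2$ and $m_1+m_2\ge3$.}
At each time $s\in J$, some agent $j$ has $\nm{g_j(s)}\ge2\beta$. The \emph{spell} starting at
$s$ lasts until the first time $s'$ with $\nm{g_j(s')}=\beta$, in which case it is called
\emph{complete}. If there is no such time, it lasts for the rest of $J$.

Put $\theta:=\beta/(2L(LR+1))$. In time $\theta$, the vector $g$ moves by at most $\beta/2$.
So a complete spell lasts at least $2\theta$. At its end, the other partial gradient has norm
at least $2\beta$. Thus both have norm at least $\beta/2$ on $[s'-\theta,s']$. Since
$\max_i\lambda_i=1$,
\begin{equation}\label{handover}
\int_{s'-\theta}^{s'}\sum_i\lambda_i\nm{g_i}^2\ge\theta\beta^2/4.
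\end{equation}
If the spell starting at $t$ is completed within $W$, then $D\ge\theta\beta^2/4$. Otherwise
$\nm{g_j}\ge\beta$ on $W$, and \eqref{fair} gives $D\ge\beta^2$. This proves \eqref{dissip}.

\smallskip\noindent\textit{Case 3: two scalar agents.}
We use the same spells, for which \eqref{handover} remains valid. Within a spell write
$z=(u,v)$, where $v$ belongs to agent $j$. After reflecting $v$ if necessary,
$\partial_vF(z)\ge\beta$ throughout the spell. For $\eta\le\beta/2$ we get
$\dot v\le-\lambda_j\beta/2$. So $v$ is non-increasing. Since $|v|\le R$ and
$\ell_j\to\infty$, the spell is bounded.

Let $[r,r']$ be a part of the spell on which $v$ falls by at most $\beta/L$. We claim that
\begin{equation}\label{noclimb}
F(z(r'))-F(z(r))\le2R\eta.
\end{equation}
Since $\nabla F$ is $L$-Lipschitz, $F(u(s),\cdot)$ is non-decreasing on $[v(r'),v(r)]$ for
every $s\in[r,r']$. This proves \eqref{noclimb} if $u(r')=u(r)$.

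Otherwise we may assume, after reflecting $u$, that $u(r')>u(r)$. For an integer $N$, put
$\Delta:=(u(r')-u(r))/N$ and $u_k:=u(r)+k\Delta$. Let $r_k$ be the first time in $[r,r']$ at
which $u=u_k$. For $k\ge1$, we have $\dot u>0$ on a set of positive measure in every left
neighborhood of $r_k$. By \eqref{path}, $\partial_uF(z)\le\eta$ almost everywhere on this set.
By continuity, $\partial_uF(z(r_k))\le\eta$. Therefore
\[
F(z(r_k))\le F(u_{k-1},v(r_k))+\eta\Delta+\tfrac L2\Delta^2
\le F(z(r_{k-1}))+\eta\Delta+\tfrac L2\Delta^2.
\]
Also $F(z(r'))\le F(z(r_N))$. Summing over $k$ and letting $N\to\infty$ gives
\eqref{noclimb}.

Any subinterval of a spell splits into at most $1+2RL/\beta$ such parts. So $F(z)$ rises on it
by at most $C_1\eta$, where $C_1:=2R(1+2RL/\beta)$. By \eqref{energy} and \eqref{handover},
the change of $F(z)$ over a complete spell is at most
\[
C_1\eta+\theta\eta^2/2-\theta\beta^2/8\le-\theta\beta^2/16
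\]
for small $c_0$. Cover $[t,t']$ by consecutive spells. All but the last are complete, so the
total rise is at most $C_1\eta$, which is less than $1$ for small $c_0$. An unbounded $J$
would contain infinitely many consecutive complete spells, which is impossible.
\end{proof}

\subsection{Stability theorem}
\begin{theorem}\label{thm_upper}
Assume (B1)--(B5). There is $C=C(\mu,L,d)$ such that, almost surely, for every $S$ for which
the schedule is $S$-fair,
\[
\limsup_{n\to\infty}\nm{x_n}\le C\,\phi(S)\,\epsilon.
\]
For two scalar agents, $\limsup_n\nm{x_n}\le C\epsilon$ a.s.\ for every schedule.
\end{theorem}
\begin{proof}
Let $z$ be the path of Lemma~\ref{lem_reduce}, and suppose that $F(z)$ is unbounded. For
large $h$, let $t'$ be the first time with $F(z)=2h$, and let $t$ be the last earlier time
with $F(z)=h$. As $h\to\infty$, we have $t\to\infty$ and $\varrho(t')=O(\sqrt h)$. Hence
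$\sup_{[t,t']}\nm{e}=o(\sqrt h)$, which contradicts Lemma~\ref{lem_band}. So $z$ is bounded.
Consequently $\limsup_t\nm{e(t)}\le\epsilon$ and $x_n-z(t(n))\to0$.

Now put $h:=\frac14\limsup_tF(z(t))$, and suppose that $\phi(S)\epsilon<c_0\sqrt h$.
Eventually $F(z)\le8h$ and $\nm{e}\le c_0\sqrt h/\phi(S)$. By the first conclusion of
Lemma~\ref{lem_band}, $F(z)<h$ at arbitrarily late times. But $F(z)>2h$ at arbitrarily late
times as well, which contradicts the second conclusion. Thus
$\sqrt h\le\phi(S)\epsilon/c_0$. The result follows from $F(x)\ge\frac\mu2\nm{x}^2$.
\end{proof}

\subsection{Exact gradients}
The next result follows from standard arguments. We record it to show that the instabilities
below are caused by the bias. Its condition on the rounds is of the quasi-cyclic type used by
Tseng and Bertsekas \cite{TB}.

\begin{proposition}\label{prop_exact}
Assume (B1), (E) and $\epsilon_n\equiv0$. Then \eqref{a2pg} is stable for every schedule.
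Suppose further that the steps are divided into consecutive rounds, of durations $S_r$ in
o.d.e.\ time, such that $\sum_r1/S_r=\infty$ and every agent eventually gains at least $1$ in
each round. Then $x_n\to0$ a.s.
\end{proposition}
\begin{proof}
By smoothness and the inequality $\nm{\nabla F}^2\le2LF$,
\[
E[F(x_{n+1})\mid\mathcal F_n]\le(1+L^2\overline a(n)^2)F(x_n)
-\sum_i\gamma_n(i)\nm{\nabla_iF(x_n)}^2+\tfrac{LK}2\overline a(n)^2.
\]
By the almost-supermartingale theorem \cite{RS}, a.s.\ $F(x_n)$ converges and the subtracted
terms are summable. This gives stability.

Let $D_r$ be the sum of the subtracted terms over round $r$. Then $\liminf_rS_rD_r=0$. The
martingales $\sum_n\gamma_n(i)M_{n+1}(i)$ converge, so the iterates of round $r$ have diameter
at most $\sqrt{S_rD_r}+o(1)$. Each $\nm{\nabla_iF}$ is at most $\sqrt{D_r}$ at one of them.
Hence $\liminf_n\nm{\nabla F(x_n)}=0$, and the limit of $F(x_n)$ is zero.
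\end{proof}

\section{Instability analysis}\label{sec_nec}
\subsection{From paths to iterates}
\begin{lemma}\label{lem_transfer}
Assume (B1) and (E). Let $z$ be a deterministic, uniformly continuous path on $[0,\infty)$
whose error is bounded and satisfies $\limsup_t\nm{e(t)}\le\epsilon$. Then there are adapted
errors $\epsilon_n$ satisfying (B2) such that \eqref{a2pg}, started at $z(0)$, has
$x_n-z(t(n))\to0$ a.s.
\end{lemma}
\begin{proof}
The first paragraph of the proof of Lemma~\ref{lem_reduce}, with $\rho_n$ replaced by $1$,
shows that $w_n\to0$ a.s. Put
\[
\epsilon_n:=\frac1{\overline a(n)}\int_{t(n)}^{t(n+1)}\left[\nabla F(z(t))+e(t)\right]dt
-\nabla F(x_n)-w_n.
\]
By \eqref{path}, \eqref{denoised} and induction, $x_n+w_n=z(t(n))$. Since $z$ is uniformly
continuous and $\overline a(n)\to0$, (B2) follows.
\end{proof}
With zero noise these errors are deterministic. In general they depend on the past noise,
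which is allowed by (B2) and by (A1) of \cite{RBQ}.

Each example involves only a few coordinates. Any other coordinate $y$ contributes
$\frac12y^2$ to the objective and stays at zero along the path.

\subsection{An objective with a flat arc to infinity}
\begin{lemma}\label{lem_shear}
Write $z=(u,v)$, and let $\psi(u,v)$ take values in the same space as $v$. Suppose that $\psi$
is Lipschitz, that it is $\frac12$-Lipschitz in $v$, and that $\psi(0)=0$. Suppose also that
$D\psi$ is locally Lipschitz away from the origin, with $\nm{D^2\psi(z)}=O(1/\nm{z})$ almost
everywhere. Then
\begin{equation}\label{shear}
F(u,v):=\tfrac12\nm{u}^2+\tfrac12\nm{v-\psi(u,v)}^2
\end{equation}
belongs to $\cP$.
\end{lemma}
\begin{proof}
We have $F=\frac12\nm{\Phi}^2$ with $\Phi(u,v):=(u,v-\psi(u,v))$. Since
$\nm{v-\psi(u,v)}\ge\frac12\nm{v}-O(\nm{u})$, we get $\nm{\Phi(z)}\asymp\nm{z}$. The matrix
$D\Phi$ is bounded and block triangular, with diagonal blocks $I$ and $I-D_v\psi$. So its
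inverse is bounded too. Hence $\nabla F=(D\Phi)^{\mathsf T}\Phi$ satisfies
$\nm{\nabla F(z)}\asymp\nm{z}$. Away from the origin, $\nabla F$ is locally Lipschitz, with
derivative of norm $O(1+\nm{\Phi}\,\nm{D^2\psi})=O(1)$. It is also continuous at the origin,
so it is globally Lipschitz.
\end{proof}

We use the following theorem of Assouad \cite[Section 4]{Assouad}: if $0<p<1$ and $k>1/p$,
then $[0,1]$ with the metric $|s-r|^p$ has a bi-Lipschitz embedding in $\R^k$. We need only
the case $p=\frac12$, $k=3$, which also follows from Wu's embedding of the Grushin plane
\cite{Wu}. The next lemma is a global version of Whitney's example. Its proof uses the convex
envelope formula of Azagra, Le Gruyer and Mudarra \cite{ALM}.

\begin{lemma}\label{lem_whitney}
There are a function $G:\R^3\to\R$ with Lipschitz gradient, a constant $A$, and a continuous
curve $\sigma:[0,\infty)\to\R^3$ such that
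\[
\nm{u}^2\le G(u)\le A\nm{u}^2,\quad\sigma(0)=0,\quad\nm{\sigma(s)}\to\infty,\quad
\nabla G(\sigma(s))=0\ \text{ for all } s.
\]
\end{lemma}
\begin{proof}
After translation and scaling, Assouad's curve satisfies $\sigma(0)=0$ and
\begin{equation}\label{snow}
\tfrac2A|s-r|\le\nm{\sigma(s)-\sigma(r)}^2\le\tfrac12|s-r|
\end{equation}
on $[0,1]$, for some $A\ge4$. The curves $k\sigma(s/k^2)$ satisfy \eqref{snow} on $[0,k^2]$.
By the Arzel\`a--Ascoli theorem, a subsequence converges to a curve on $[0,\infty)$ satisfying
\eqref{snow}. We call this limit $\sigma$. Put
\[
\Psi(u):=A\nm{u}^2+\inf_{r\ge0}\left(r+A\nm{u-\sigma(r)}^2\right).
\]
The function $\Psi-2A\nm{\cdot}^2$ is an infimum of affine functions. Hence
\[
\Psi(u+p)+\Psi(u-p)\le2\Psi(u)+4A\nm{p}^2.
\]
The convex envelope $\check\Psi$ inherits this inequality, as one sees by translating all
points of a convex combination by $\pm p$. A finite convex function satisfying it has a
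Lipschitz gradient. Define $G:=\check\Psi-A\nm{\cdot}^2$. Then
$G(u)\le s+A\nm{u-\sigma(s)}^2$ for every $s$.

By \eqref{snow}, for all $u$, $r$ and $s$,
\begin{align*}
\nm{u}^2&\le2\nm{\sigma(r)}^2+2\nm{u-\sigma(r)}^2\le r+A\nm{u-\sigma(r)}^2,\\
s-r&\le\tfrac A2\nm{\sigma(s)-\sigma(r)}^2\le A\nm{u-\sigma(s)}^2+A\nm{u-\sigma(r)}^2.
\end{align*}
So the convex function $(A+1)\nm{u}^2$ and the affine function
$A\nm{u}^2+s-A\nm{u-\sigma(s)}^2$ lie below $\Psi$, and hence below $\check\Psi$. This gives
$G(u)\ge\nm{u}^2$ and $|G(u)-s|\le A\nm{u-\sigma(s)}^2$. The last inequality shows that
$\nabla G(\sigma(s))=0$. With $s=0$, it gives $G(u)\le A\nm{u}^2$.
\end{proof}

For $u\in\R^3$ and $v\in\R$, take
\[
\psi(u,v):=\sqrt{2G(u)-\nm{u}^2+v^2/4}.
\]
The function $\psi^2$ is comparable to $\nm{z}^2$, and its gradient is Lipschitz and vanishes
at the origin. Hence $\nabla\psi$ is bounded and $\nm{D^2\psi}=O(1/\nm{z})$. Also
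$|\partial_v\psi|=|v|/(4\psi)\le\frac12$. By Lemma~\ref{lem_shear}, formula \eqref{shear}
defines an objective $F_W\in\cP$. It satisfies
\begin{equation}\label{slices}
F_W(u,0)=G(u),\qquad F_W(0,v)=\tfrac12\left(v-|v|/2\right)^2.
\end{equation}
In particular, $\nabla_uF_W(\sigma(s),0)=0$ for all $s$.

\subsection{Instability theorem}
Call a deterministic schedule \emph{robust} if \eqref{a2pg} is stable for every $F\in\cP$,
every initial point, every $\epsilon$, and all errors, noise and delays that satisfy (B2),
(B4) and (B5).

\begin{theorem}\label{thm_iff}
Suppose that $m_i\ge3$ for all $i$. A deterministic schedule is robust if and only if it is
fair. If it is not fair, then under (E) there are $F\in\cP$ and errors $\epsilon_n\to0$ such
that \eqref{a2pg}, started at the minimizer, has $\limsup_n\nm{x_n}=\infty$ a.s.
\end{theorem}
\begin{proof}
Fair schedules are robust by Theorem~\ref{thm_upper}. Suppose that the schedule is not fair.
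For every integer $k$, there is a window of length $dk$, starting after time $k$, on which
some agent $j$ gains less than $1$. Since $\max_i\lambda_i=1$, some other agent $i$ gains at
least $k$ on it. Fix a pair $(i,j)$ that occurs for infinitely many $k$. Cutting these windows
into pieces on which agent $i$ has equal gains, we obtain the following.
\begin{itemize}
\item[$(*)$] For all $T,\delta>0$, there are arbitrarily late intervals on which agent $i$
gains exactly $T$ and agent $j$ gains less than $\delta$.
\end{itemize}

Let $u$ be three coordinates of agent $i$, and let $v$ be one coordinate of agent $j$. Take
$F=F_W\in\cP(\mu,L)$. For $k\ge1$, choose a polygonal loop $p_k:[0,T_k]\to\R^3$ from $0$ to
$\sigma(k)$ and back, which has speed $1/k$ and stays within $1/k$ of the curve $\sigma$. Put
$B_k:=\max\nm{p_k}$.

We choose successive disjoint intervals $J_k=[s_k,s_k']$, with $s_k\ge k$, on which agent $i$
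gains $T_k$. Set
\[
u(t):=p_k(\ell_i(t)-\ell_i(s_k))\ \text{ on } J_k,\qquad u(t):=0\ \text{ elsewhere}.
\]
Let $v$ solve the error-free equation $\dot v=-\lambda_j\partial_vF(u,v)$ with $v(0)=0$.

While $u=0$, \eqref{slices} shows that $|v|$ decays at least as fast as $e^{-\ell_j/4}$. By
$(*)$, we can therefore choose $J_k$ so late that $|v(s_k)|\le1/k$, and so that agent $j$
gains less than $1/(kL(B_k+2))$ on it. On $J_k$ we have $|\dot v|\le\lambda_jL(B_k+2)$ as long
as $|v|\le2$. It follows that $|v|\le2/k$ on $[s_k,s_{k+1}]$.

On this interval, $(u,v)$ lies within $3/k$ of a point $(\sigma(s),0)$. Hence
$\nm{\nabla_uF(u,v)}\le3L/k$. Also $\nm{\dot u}\le\lambda_i/k$. Thus $z=(u,v)$ is a path with
error at most $(1+3L)/k$ on $[s_k,s_{k+1}]$. It is uniformly continuous, because $u$ is
Lipschitz and $v\to0$. It is unbounded, because $u$ visits every $\sigma(k)$.
Lemma~\ref{lem_transfer} with $\epsilon=0$ completes the proof.
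\end{proof}

\section{Tightness of the bounds}\label{sec_tight}
\subsection{A staircase for three agents}
For $x\in\R^3$, put $\Sigma(x):=x(1)+x(2)+x(3)$. Define $F_P(0):=0$ and
\[
F_P(x):=-x(1)x(2)-x(2)x(3)-x(3)x(1)
+\frac{\left(\Sigma(x)^2-\frac12\nm{x}^2\right)_+^2}{\nm{x}^2}.
\]
The bilinear part is the one in Powell's example \cite{Powell}. With
$y:=\Sigma(x)^2/\nm{x}^2-\frac12$,
\[
F_P(x)=\nm{x}^2\left(\tfrac14-\tfrac y2+y_+^2\right)\ge\tfrac3{16}\nm{x}^2.
\]
The function $F_P$ is homogeneous of degree two, so
$\langle\nabla F_P(x),x\rangle=2F_P(x)\ge\frac38\nm{x}^2$. Its gradient is homogeneous of
degree one and locally Lipschitz away from the origin, and so is globally Lipschitz. Thus
$F_P\in\cP$. On the cone $\mathcal C:=\{x:2\Sigma(x)^2\le\nm{x}^2\}$,
\begin{equation}\label{conegrad}
\partial_iF_P(x)=-\sum_{j\ne i}x(j).
\end{equation}

A \emph{round-robin} schedule consists of turns $k=1,2,\ldots$. In turn $k$, only agent $k$
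(modulo $3$) is active. Let $T_k$ be the duration of this turn, which equals the gain of that
agent. By (B3), we can place $T_k$ in any prescribed interval $[T,T+1]$ with $T>0$. If $d>3$,
the remaining agents are active together with agent $1$.

Let $0<b_k\le b_{k+1}\le1.1\,b_k$ for $k\ge-2$, and put $\xi_k:=(-1)^kb_k$. The
\emph{staircase} starts at $(\xi_{-2},\xi_{-1},\xi_0)$. In turn $k$, the active coordinate
moves from $\xi_{k-3}$ to $\xi_k$ at constant speed. The other two rest at $\xi_{k-2}$ and
$\xi_{k-1}$.

\begin{lemma}\label{lem_stair}
The staircase lies in $\mathcal C$. It is a path for $F_P$, and during turn $k$,
\[
\nm{z}\ge b_{k-2},\qquad\nm{\dot z}\le\frac{2b_k}{T_k},\qquad
\nm{e}\le\frac{2b_k}{T_k}+b_{k-1}-b_{k-2}.
\]
\end{lemma}
\begin{proof}
Put $b:=b_{k-2}$ and write the active coordinate as $yb$, so that $|y|\le1.21$. The sum of the
resting coordinates has absolute value $b_{k-1}-b_{k-2}\le0.1\,b$. Since
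$y^2+0.4|y|+0.02<2$,
\[
2\Sigma(z)^2\le2(|y|+0.1)^2b^2\le(y^2+2)b^2\le\nm{z}^2.
\]
So $z\in\mathcal C$. By \eqref{conegrad}, the partial derivative of the active agent has
absolute value $b_{k-1}-b_{k-2}$. Its speed is $(b_{k-3}+b_k)/T_k$. We take the errors of the
idle agents to be zero, and the bounds follow.
\end{proof}

\subsection{A rotating gradient for two agents}
By \eqref{handover}, two agents cannot take turns on flat paths without losing height. The
next example works differently. The fast agent sweeps a flat segment, along which the partial
gradient of the slow agent rotates and averages to zero.

Let $\vartheta$ increase from $0$ to $2\pi$ on $[1,2]$, with derivative proportional to
$\sqrt{9-r^2}$. Choose a smooth $H:(0,\infty)\to\R^2$ such that $H(4r)=4H(r)$ and
\[
H(r)=\sqrt{9-r^2}\,(\cos\vartheta(r),\sin\vartheta(r))\quad\text{for }1\le r\le2.
\]
This is possible, since $H(r)/r$ only has to be extended to a smooth function of $\log r$ with
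period $\log4$. Put $H(0):=0$ and $\kappa:=1/(2\sup\nm{H'})$. For $u\in\R$ and $v\in\R^2$, let
\[
\psi(u,v):=H\left(\sqrt{u^2+\kappa^2\nm{v}^2}\right).
\]
This map is $\frac12$-Lipschitz in $v$, smooth away from the origin, and satisfies
$\psi(4z)=4\psi(z)$. So Lemma~\ref{lem_shear} applies, and \eqref{shear} defines an objective
$F_R\in\cP(\mu,L)$ for some $\mu,L$.

Let $b$ be an integer power of $4$. For $u\in[b,2b]$, we have $F_R(u,0)=9b^2/2$ and
$D_v\psi(u,0)=0$. Together with the choice of $\vartheta$, this gives
\begin{equation}\label{rotor}
\nabla F_R(u,0)=(0,-H(u)),\qquad\nm{H(u)}\le3b,\qquad\int_b^{2b}H(r)\,dr=0.
\end{equation}

\subsection{Lower bound theorem}
\begin{theorem}\label{thm_lower}
Fix $d\ge2$ and $m_1,\ldots,m_d$. There are $F\in\cP$ and $c>0$ with the following property.
For all step-sizes satisfying (B3), all $S\ge8$ and all $\epsilon>0$, there are a
deterministic $S$-fair schedule and an initial point such that, under (E) and for suitable
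errors satisfying (B2),
\[
\liminf_{n\to\infty}\nm{x_n}\ge c\,\phi(S)\,\epsilon\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_transfer}, it suffices to give a suitable Lipschitz path in each case.

\smallskip\noindent\textit{Case 1: $d\ge3$.}
Use $F_P$ and a round-robin schedule with $S/8\le T_k\le S/4$. Every window of length $S$
contains three consecutive full turns, so the schedule is $S$-fair. Let $b_k$ increase to
$\epsilon S/16$. By Lemma~\ref{lem_stair}, $\limsup\nm{e}\le\epsilon$ and
$\liminf\nm{z}\ge\epsilon S/16$.

\smallskip\noindent\textit{Case 2: $d=2$ and $m_1+m_2\ge3$.}
We may assume $m_2\ge2$. Use $F_R$, with $u$ held by agent $1$ and $v$ by agent $2$. Put
$q:=S/2$. Let $Y_n=\{2\}$ if $\ell_1(t(n))>q\ell_2(t(n))$, and let $Y_n=\{1\}$ otherwise.
Since $\sum_na(n)=\infty$ and $a(n)\to0$, both agents are active infinitely often and
$\ell_1-q\ell_2\to0$. As $\ell_1+\ell_2=t$, we get
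\[
\ell_1(t)=\frac{qt}{q+1}+o(1),\qquad\ell_2(t)=\frac{t}{q+1}+o(1).
\]
Since $S>q+1$, the schedule is $S$-fair.

Let $b$ be the largest integer power of $4$ with $b^2\le q\epsilon^2/(12L)$. Let $U(s)$ start
at $b$ and move back and forth across $[b,2b]$ at speed $\epsilon/2$. Put
$V(s):=\frac1q\int_0^sH(U(r))\,dr$. Each sweep takes time $2b/\epsilon$, and by \eqref{rotor}
it contributes zero to the integral. Hence $\nm{V}\le6b^2/(q\epsilon)\le\epsilon/(2L)$.

The function $z:=(U(\ell_1),V(q\ell_2))$ is a path with error
\[
e=-\left(U'(\ell_1),\,H(U(q\ell_2))\right)-\nabla F_R(z).
\]
Comparing $\nabla F_R(z)$ with $\nabla F_R(U(\ell_1),0)$ and using \eqref{rotor},
\[
\nm{e}\le\tfrac\epsilon2+\nm{H(U(q\ell_2))-H(U(\ell_1))}+L\sup\nm{V}\le\epsilon+o(1).
\]
Finally, $\nm{z}\ge b\ge\frac14\epsilon\sqrt{S/(24L)}$.

\smallskip\noindent\textit{Case 3: two scalar agents.}
Take $F=\frac12\nm{x}^2$, let both agents be always active, and use a constant path of norm
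$\epsilon$.
\end{proof}

\subsection{Divergence with three scalar agents}
Theorem~\ref{thm_iff} needs blocks of three parameters in order to cover every schedule. For
particular schedules, scalar agents suffice, and the iterates tend to infinity.

\begin{theorem}\label{thm_div}
Consider three scalar agents and the objective $F_P$, under (E).
\begin{itemize}
\item[(i)] Suppose that $na(n)\to\infty$. There are a round-robin schedule with
$\nu(n,i)/n\to\frac13$ for all $i$, an initial point, and errors $\epsilon_n\to0$, such that
$\nm{x_n}\to\infty$ a.s.
\item[(ii)] For any step-sizes satisfying (B3), there is a round-robin schedule with the
following property. For every $\epsilon>0$, there is a Lipschitz map $\hat g:\R^3\to\R^3$ with
$\sup\nm{\hat g-\nabla F_P}\le\epsilon$ such that the noiseless recursion
$x_{n+1}(i)=x_n(i)-\gamma_n(i)\hat g_i(x_n)$ has $\nm{x_n}\to\infty$, from some initial point
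of norm at most $5\epsilon$.
\end{itemize}
On both schedules, the recursion with $\epsilon_n\equiv0$ converges to the minimizer a.s.\
from every initial point.
\end{theorem}
\begin{proof}
(i) Put $\omega(n):=\inf_{k\ge n}ka(k)$, which tends to infinity. Set $n_0:=0$ and $n_1:=1$.
For $r\ge1$, let $n_{r+1}$ be the least integer such that
\[
\sum_{n_r\le k<n_{r+1}}a(k)\ge\min\left\{r,\sqrt{\omega(n_r)}\right\}.
\]
In round $r$, each of the three agents in turn makes $n_{r+1}-n_r$ updates. Then
$T_k\to\infty$, and round $r$ lasts at most $3(r+1)$. Moreover,
\[
\omega(n_r)\log\frac{n_{r+1}}{n_r}\le\sum_{n_r\le k<n_{r+1}}a(k)\le\sqrt{\omega(n_r)}+1.
\]
Hence $n_{r+1}/n_r\to1$, and so $\nu(n,i)/n\to\frac13$. Put $b_{-2}=b_{-1}=b_0:=1$ and
\[
b_k:=\min\left\{b_{k-1}+\frac1{10k},\ 1+\inf_{l\ge k}\sqrt{T_l}\right\}.
\]
Then $b_{k-1}\le b_k\le1.1\,b_{k-1}$ and $b_k\to\infty$. Also $b_k-b_{k-1}\to0$ and
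$b_k/T_k\to0$. Apply Lemmas~\ref{lem_stair} and \ref{lem_transfer}.

(ii) Choose the turns so that $4(k+10)\le T_k\le4(k+10)+1$. Put $\delta:=\epsilon/4$, and let
$[y]_\delta$ be the projection of $y$ onto $[-\delta,\delta]$. With indices modulo $3$, define
$\hat g_i(x)$ as the projection of
\[
x(i)+x(i-1)+[x(i-1)]_\delta\quad\text{onto}\quad
\left[\partial_iF_P(x)-2\delta,\ \partial_iF_P(x)+2\delta\right].
\]
The map $\hat g$ is Lipschitz and lies within $2\sqrt3\,\delta\le\epsilon$ of $\nabla F_P$.

Start at $(\xi_{-2},\xi_{-1},\xi_0)$, with $b_{-2}=b_{-1}=b_0:=10\delta$. We show by induction
that in turn $k$ the active agent $i$ moves to a point $\xi_k=(-1)^kb_k$ with
$\delta/2\le b_k-b_{k-1}\le\delta$. Put $\chi:=(-1)^k(b_{k-1}+\delta)$. During this turn, the
number being projected is $y:=x(i)-\chi$.

As long as $x(i)$ lies between $\xi_{k-3}$ and $\chi$, the computation in
Lemma~\ref{lem_stair} gives $x\in\mathcal C$ and $|\partial_iF_P(x)|\le\delta$. The interval
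onto which we project then contains $[-\delta,\delta]$. So $\hat g_i(x)$ has the sign of $y$,
and
\[
\min\{\delta,|y|\}\le|\hat g_i(x)|\le|y|.
\]
Since $a(n)\le1$, the coordinate $x(i)$ approaches $\chi$ without passing it. Initially
$|y|\le2(k+10)\delta$. While $|y|>\delta/2$, each step reduces $|y|$ by at least
$\gamma_n(i)\delta/2$. Hence $|y|\le\delta/2$ at the end of the turn. This completes the
induction, and $\nm{x_n}\ge b_{k-2}\to\infty$.

In both schedules, round $r$ has duration $O(r)$. The last assertion therefore follows from
Proposition~\ref{prop_exact}.
\end{proof}

\section{Verifiability of fairness}\label{sec_verify}
Fairness is a relaxation of (S2)(ii) of \cite{RBQ}. That condition requires the ratios of the
agents' gains, on windows of a fixed length $T$, to have finite limits. Suppose only that these
ratios are eventually bounded, for one value of $T$. Some agent gains at least $T/d$ on each
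window. So every agent gains a fixed positive amount, and the schedule is fair. Conversely,
under \eqref{fair} the ratios on windows of length $S$ are at most $S$. Thus, in the setting
of Theorem~\ref{thm_iff}, \emph{convergence of the ratios can be weakened to boundedness, and
no further}.

The frequency condition (S2)(i) is easier to check. Whether it suffices depends on the
step-sizes.

\begin{corollary}\label{cor_steps}
If $\sup_nna(n)<\infty$, then every schedule with $\liminf_n\nu(n,i)/n>0$ for all $i$ is fair.
Conversely, suppose that $a(n)$ is non-increasing, that $\sup_nna(n)=\infty$, and that
$m_i\ge3$ for all $i$. Then some deterministic schedule with $\nu(n,i)/n\to1$ for all $i$ is
not robust.
\end{corollary}
\begin{proof}
In the first case, there is $c>0$ such that eventually $cn\le\nu(n,i)\le n$ for all $i$. The
sums $\sum_{cn\le k\le n}a(k)$ are bounded, so $|\ell_i-\ell_j|\le B$ for some $B$ and all
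$i,j$. On a window of length $S$, every agent then gains at least $S/d-2B$. This proves
fairness.

In the second case, choose $n_k$, $k\ge2$, with $n_ka(n_k)\ge k^2$ and $n_{k+1}\ge3n_k$. Let
agent $2$ be idle at the steps $n$ with $(1-1/k)n_k<n\le n_k$. Apart from this, let all agents
be always active. The idle steps have density zero. During the $k$-th pause, agent $1$ gains at
least $(n_k/k)a(n_k)\ge k$. So the schedule is not fair, and Theorem~\ref{thm_iff} applies.
\end{proof}

\begin{remark}
Take $a(n)=\log(n+3)/(n+3)$ and zero noise in Theorem~\ref{thm_div}(i). Then (A1)--(A3), (A5),
(S1), (S2)(i), (S3) and (S4a) of \cite{RBQ} hold. The agents update with equal frequencies,
and the step-sizes are balanced in the cumulative sense of \cite[Section 4.3]{RBQ}. The field
$-\nabla F_P$ also satisfies the Borkar--Meyn criterion used in \cite{YWS}. Nevertheless the
iterates diverge.

If we take $b_k\equiv b$ on the same schedule, the iterates are bounded, so (S5) holds as
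well. The errors still vanish, but $\liminf_n\nm{x_n}\ge b$, and $b$ is arbitrary. These
examples do not contradict the stability theorems of \cite{RBQ,YWS}, since (S2)(ii) fails.
They show that equal frequencies and cumulative balance cannot replace it.
\end{remark}

\section{Summary and conclusions}\label{sec_concl}
We studied asynchronous gradient iterations with biased errors, for smooth PL objectives with
a unique minimizer. When each agent holds at least three parameters, a deterministic schedule
tolerates all bounded biases exactly when it is fair. For $S$-fair schedules, the bias is
amplified by a factor of order at most $1$, $\sqrt S$ or $S$, according to the number of agents
and their block sizes, and each order is attained. The case of two scalar agents, which is the
size of the experiments in \cite{RBQ}, is the only one in which the amplification stays
bounded.

Our lower bounds are worst-case statements. The objectives $F_W$, $F_P$ and $F_R$ are built for
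the purpose, and we do not claim that they arise from a particular Markov decision process. We
have not optimized the dependence of the constants on $\mu$, $L$ and $d$. For two agents with
block sizes $(1,2)$ or $(2,2)$, the amplification has order $\sqrt S$, but we do not know
whether a schedule that is not fair can produce unbounded iterates.

\begin{thebibliography}{99}

\bibitem{AS} A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem{Assouad} P.~Assouad.
Plongements lipschitziens dans $\R^n$.
\emph{Bull. Soc. Math. France}, 111:429--448, 1983.

\bibitem{ALM} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra.
Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in
Hilbert and superreflexive spaces.
\emph{J. Funct. Anal.}, 274:3003--3032, 2018.

\bibitem{Bhatnagar} S.~Bhatnagar.
The Borkar--Meyn theorem for asynchronous stochastic approximations.
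\emph{Systems \& Control Letters}, 60(7):472--478, 2011.

\bibitem{Borkar} V.~S. Borkar.
Asynchronous stochastic approximations.
\emph{SIAM J. Control Optim.}, 36(3):840--851, 1998. Erratum: 38(2):662--663, 2000.

\bibitem{CM} D.~Chazan and W.~Miranker.
Chaotic relaxation.
\emph{Linear Algebra Appl.}, 2:199--222, 1969.

\bibitem{GS} L.~Grippo and M.~Sciandrone.
On the convergence of the block nonlinear Gauss--Seidel method under convex constraints.
\emph{Oper. Res. Lett.}, 26:127--136, 2000.

\bibitem{Hurley} M.~Hurley.
Chain recurrence, semiflows, and gradients.
\emph{J. Dynam. Differential Equations}, 7:437--456, 1995.

\bibitem{KNS} H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the
Polyak--{\L}ojasiewicz condition.
In \emph{ECML PKDD}, pages 795--811, 2016.

\bibitem{Powell} M.~J.~D. Powell.
On search directions for minimization algorithms.
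\emph{Math. Programming}, 4:193--201, 1973.

\bibitem{RB} A.~Ramaswamy and S.~Bhatnagar.
Analysis of gradient descent methods with nondiminishing bounded errors.
\emph{IEEE Trans. Automat. Control}, 63(5):1465--1471, 2018.

\bibitem{RBQ} A.~Ramaswamy, S.~Bhatnagar, and D.~E. Quevedo.
Asynchronous stochastic approximations with asymptotically biased errors and deep multi-agent
learning. arXiv:1802.07935, 2018.

\bibitem{RS} H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{TD} V.~B. Tadi\'c and A.~Doucet.
Asymptotic bias of stochastic gradient search.
\emph{Ann. Appl. Probab.}, 27(6):3255--3304, 2017.

\bibitem{TB} P.~Tseng and D.~P. Bertsekas.
Relaxation methods for problems with strictly convex separable costs and linear constraints.
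\emph{Math. Programming}, 38:303--321, 1987.

\bibitem{Tsitsiklis} J.~N. Tsitsiklis.
Asynchronous stochastic approximation and Q-learning.
\emph{Machine Learning}, 16:185--202, 1994.

\bibitem{TBA} J.~N. Tsitsiklis, D.~P. Bertsekas, and M.~Athans.
Distributed asynchronous deterministic and stochastic gradient optimization algorithms.
\emph{IEEE Trans. Automat. Control}, 31(9):803--812, 1986.

\bibitem{Whitney} H.~Whitney.
A function not constant on a connected set of critical points.
\emph{Duke Math. J.}, 1:514--517, 1935.

\bibitem{Wu} J.-M. Wu.
Bilipschitz embedding of Grushin plane in $\R^3$.
\emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 14:633--644, 2015.

\bibitem{YH} K.~Yazdani and M.~Hale.
Asynchronous parallel nonconvex optimization under the Polyak--{\L}ojasiewicz condition.
arXiv:2102.04547, 2021.

\bibitem{YWS} H.~Yu, Y.~Wan, and R.~S. Sutton.
Asynchronous stochastic approximation with applications to average-reward reinforcement
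learning. arXiv:2409.03915, 2024.

\end{thebibliography}
\end{document}
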